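# Add Up First: A Short Proof of the Causal Decomposition of Bias Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated decisions are often made by thresholding a risk score, a step that can widen the gap between demographic groups. Plečko and Bareinboim (2024) showed that the disparity of the optimal 0/1 predictor splits into direct, indirect, and spurious effects on the optimal score and on the rounding error, and that the true outcome can take the place of the score. Their proof makes this replacement pathway by pathway, using cross-world independence statements. We give a simpler proof, which replaces the score *before* separating the pathways. Only two observed group means then need to be compared, so no independence assumption is required. We also recover the agreement of score and outcome along each pathway, with a single integration over the outcome's noise.

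## 1 Introduction

In hiring, lending, and clinical triage, a predicted probability is usually turned into a yes or a no. If the resulting decisions differ between groups, an auditor will ask how much of the difference was already in the data, how much was added by rounding, and which mechanisms carry each part.

Plečko and Bareinboim [6] answer this with a main result in three parts. They decompose the disparity of the optimal classifier $\widehat Y$ into effects of the protected attribute $X$ on the optimal score $S$ and on the margin complement $M=\widehat Y-S$ (their Thm. 1). They show that $S$ and the true outcome $Y$ have equal effects along each pathway (their Thm. 2). From these two statements they deduce a decomposition in terms of $Y$ and $M$ (their Cor. 1). A variant of their hiring example suggests that the middle step can be bypassed:

**Example 1 (Hiring by Referral).** An applicant is hired exactly when they hold an unrecorded referral, so that $Y\gets U_Y$. Owing to a hidden common cause, 40% of group $x_0$ and 60% of group $x_1$ hold one. The only covariate is $X$. The score is $0.4$ or $0.6$, and thresholding at $\frac12$ accepts all of group $x_1$ and none of group $x_0$.

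The score responds directly to $X$, while the outcome does not respond to it at all. Their pathway effects therefore disagree. Yet both decompositions of the 100% disparity are correct:

$$
1=\underbrace{0.2}_{\text{direct, }S}+\underbrace{0.8}_{\text{direct, }M}
=\underbrace{0.2}_{\text{spurious, }Y}+\underbrace{0.8}_{\text{direct, }M}.
$$

The reason is that the three pathway contributions enter only through their sum, which is a difference of observed group means. Our contributions are as follows:

1. We prove both decompositions at once, by a cancellation and the tower property, without independence assumptions (Thm. 1).
2. We prove the pathway equalities by one application of Fubini's theorem (Thm. 2, Cor. 1). This uses no un-nesting of counterfactuals, graphical criterion, or identification formula.

The ingredients are known. The cancellation is the causal explanation formula of Zhang and Bareinboim [9]. Ashurst et al. [1] use the tower property to show that an optimal score with access to $X$ has the same group means as the outcome, and they also observe amplification under the 0/1 loss. Integrating out an independent variable is a textbook device [2, Sec. 4.1]. Equality of effects on a predictor and on the outcome is called causal predictive parity in [7]. It can also be deduced from mediation formulas [4, 5, 8], once these have been derived. What we add is the arrangement that makes such derivations unnecessary, which we have not seen elsewhere. None of the causal results just cited is assumed below.

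### 1.1 Preliminaries

We work with a structural causal model [3] having measurable mechanisms

$$
X\gets f_X(U_X),\quad Z\gets f_Z(U_Z),\quad W\gets f_W(X,Z,U_W),\quad Y\gets f_Y(X,Z,W,U_Y). \tag{1}
$$

The attribute $X$ takes values $x_0,x_1$, each with positive probability, and $Y\in\{0,1\}$. The confounders $Z$ and mediators $W$ take values in arbitrary measurable spaces. The model is compatible with the *Standard Fairness Model* (SFM) [5] if the blocks $(U_X,U_Z)$, $U_W$, and $U_Y$ are mutually independent.

Write $V=(X,Z,W)$ for the covariates and $U'=(U_X,U_Z,U_W)$ for their noise. A *clause* $C$ is a possibly nested or empty intervention on the covariates, and $V_C$ is their value under it. For instance,

$$
W_x=f_W(x,Z,U_W),\qquad V_x=(x,Z,W_x),\qquad V_{x_1,W_{x_0}}=(x_1,Z,W_{x_0}).
$$

By Eq. 1, $V_C$ is a function of $U'$. The potential response of the outcome is $Y_C=f_Y(V_C,U_Y)$, and that of a variable $R=g(V)$ is $R_C=g(V_C)$. For any of these variables, $R_x=R$ on the event $X=x$. This property is called *consistency*.

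An *optimal $L_2$ score* is a variable $S=f_S(V)$, with $f_S$ measurable and $[0,1]$-valued, such that $S=\mathbb E[Y\mid V]$ almost surely.

## 2 Margin Complements and Group Means

We first recall the quantities being decomposed.

**Definition 1 (Margin Complement [6]).** For a score $S$ and threshold $t$, let $\widehat Y=\mathbb 1(S\ge t)$ and $M=\widehat Y-S$.

When $S$ is an optimal $L_2$ score and $t=\frac12$, the predictor $\widehat Y$ is optimal for the 0/1 loss. We only use the relation $\widehat Y=S+M$, so the threshold and the treatment of ties play no role.

**Definition 2 (Total Variation and Pathway Effects [9, 5]).** For $R\in\{Y,S,M,\widehat Y\}$, let

$$
\begin{aligned}
\mathrm{TV}(R)&=\mathbb E[R\mid x_1]-\mathbb E[R\mid x_0],\\
\mathrm{DE}(R)&=\mathbb E[R_{x_1,W_{x_0}}\mid x_0]-\mathbb E[R_{x_0}\mid x_0],\\
\mathrm{IE}(R)&=\mathbb E[R_{x_1,W_{x_0}}\mid x_0]-\mathbb E[R_{x_1}\mid x_0],\\
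\mathrm{SE}(R)&=\mathbb E[R_{x_1}\mid x_0]-\mathbb E[R_{x_1}\mid x_1].
\end{aligned}
$$

In [6], these are written $\mathrm{TV}_{x_0,x_1}(r)$, $x\text{-DE}_{x_0,x_1}(r\mid x_0)$, $x\text{-IE}_{x_1,x_0}(r\mid x_0)$, and $x\text{-SE}_{x_1,x_0}(r)$. We can now state the decomposition (proofs for this section are in Appendix A):

**Theorem 1 (Causal Decomposition of the Thresholded Score).** *In the model of Eq. 1, let the exogenous variables have any joint distribution, and let $S$ be any optimal $L_2$ score. Then, both for $T=S$ and for $T=Y$,*

$$
\mathrm{TV}(\widehat Y)=\big(\mathrm{DE}(T)+\mathrm{DE}(M)\big)-\big(\mathrm{IE}(T)+\mathrm{IE}(M)\big)-\big(\mathrm{SE}(T)+\mathrm{SE}(M)\big). \tag{2}
$$

The case $T=S$ is Thm. 1 of [6]. Here our proof shares its cancellation with theirs, but omits their expansion of the potential responses of $\widehat Y$. The case $T=Y$ is Cor. 1 of [6], and this is where the main saving lies: no counterfactual of $S$ is ever compared with one of $Y$. The earlier route cannot reach this generality, since it passes through equalities that fail in Ex. 1.

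Causal assumptions are still needed to read each bracket of Eq. 2, with $T=Y$, as the corresponding effect on $\widehat Y$. For this purpose, we average the outcome mechanism over its own noise:

$$
\bar f(v)=\mathbb E[f_Y(v,U_Y)]. \tag{3}
$$

Interventions change the argument $v$ and leave $U_Y$ alone, so averaging and intervening can be done in either order:

**Theorem 2 (The Score as an Averaged Outcome).** *Suppose that $U_Y$ is independent of $U'$, as it is under the SFM. Then $S=\bar f(V)$ is an optimal $L_2$ score, and*

$$
\mathbb E[S_C\mid A]=\mathbb E[Y_C\mid A] \tag{4}
$$

*for every clause $C$ and every event $A$ of positive probability that is determined by $U'$.*

Taking $A=\{X=x\}$ matches the terms of Def. 2 one by one, which gives Thm. 2 of [6]:

**Corollary 1 (Agreement Along Each Pathway).** *Under the SFM, the optimal $L_2$ score $S=\bar f(V)$ satisfies*

$$
\mathrm{DE}(S)=\mathrm{DE}(Y),\qquad \mathrm{IE}(S)=\mathrm{IE}(Y),\qquad \mathrm{SE}(S)=\mathrm{SE}(Y). \tag{5}
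$$

For comparison, the proof in [6] conditions on $Z$, un-nests over the values of $W$, and factorizes by a cross-world independence for $S$ read from an extended diagram. It then exchanges $S$ for $Y$ and reverses these steps with a second such independence. Our proof treats $V_C$ as one input and never examines its distribution. As a result, Eq. 4 also covers quantities for which no identification formula exists:

**Example 2 (Agreement Without Identification).** Let $x_0=0$ and $x_1=1$. Take fair bits $X,U_W$ and $U_Y\sim\mathrm{Unif}[0,1]$, all independent, and let $Y\gets\mathbb 1(U_Y<\frac14+\frac W2)$. The mechanisms $W\gets U_W$ and $W\gets X\oplus U_W$ produce the same observed distribution. However, $\mathbb E[Y_{x_1}\mid x_0,W=0]$ equals $\frac14$ under the first and $\frac34$ under the second. The score $S=\frac14+\frac W2$ reproduces this value in both models.

## 3 Choice of the Optimal Score

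Optimality determines $f_S$ only up to a null set of covariates, which an intervention might visit. The proof in [6] uses the equality $\mathbb E[S_{x,z,w}]=\mathbb E[Y_{x,z,w}]$, which says precisely that $f_S=\bar f$ at the points visited. Cor. 1 therefore concerns the same score as the original theorem. For completeness, Appendix B determines exactly when this choice is immaterial:

**Proposition 1 (Arbitrary Optimal Scores).** *Under the SFM, Eq. 5 holds for every optimal $L_2$ score if and only if, for all measurable sets $B$,*

$$
P\big((Z,W)\in B\mid x_1\big)=0\;\Longrightarrow\;P\big((Z,W)\in B\mid x_0\big)=0. \tag{6}
$$

Eq. 6 is a one-sided form of the usual overlap condition. The results of Sec. 2 do not rely on it.

## 4 Conclusion

We gave a short proof of all three parts of the main result of [6], and in doing so separated their assumptions. Both decompositions follow from consistency and the equality of observed group means (Thm. 1). Independence of the outcome noise enters only in the agreement along individual pathways, where it is used once (Thm. 2, Cor. 1). Estimating the individual terms from data is a separate matter, and still requires identification assumptions such as those in [6].

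# Technical Appendices

## A Proofs of the Main Theorems

*Thm. 1 Proof.* Since $X$ is a component of $V$, the tower property gives $\mathbb E[S\mid x]=\mathbb E[Y\mid x]$ for both groups. As $\widehat Y=S+M$, it follows that

$$
\mathrm{TV}(\widehat Y)=\mathrm{TV}(T)+\mathrm{TV}(M)\qquad\text{for } T\in\{S,Y\}.
$$

For any $R$, cancellation in Def. 2 and then consistency give

$$
\mathrm{DE}(R)-\mathrm{IE}(R)-\mathrm{SE}(R)=\mathbb E[R_{x_1}\mid x_1]-\mathbb E[R_{x_0}\mid x_0]=\mathrm{TV}(R).
$$

Substituting this for $R=T$ and $R=M$ yields Eq. 2. ∎

*Thm. 2 and Cor. 1 Proof.* Let $A$ be any event determined by $U'$. Both $\mathbb 1_A$ and $V_C$ are functions of $U'$, which is independent of $U_Y$. Integrating over $U_Y$ first, by Fubini's theorem for bounded functions, gives

$$
\mathbb E[\mathbb 1_A\,Y_C]=\mathbb E[\mathbb 1_A\,f_Y(V_C,U_Y)]=\mathbb E[\mathbb 1_A\,\bar f(V_C)].
$$

With $C$ empty and $A$ ranging over events determined by $V$, this says that $\bar f(V)=\mathbb E[Y\mid V]$. For general $C$, dividing by $P(A)$ gives Eq. 4. Each of DE, IE, and SE is a difference of two such means with $A=\{X=x_0\}$ or $\{X=x_1\}$, so Eq. 5 follows. ∎

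## B Proof Related to the Choice of Score

*Prop. 1 Proof.* Assume Eq. 6. Let $f_S(V)$ be an optimal score and put $g=|f_S-\bar f|$, so that $g(V)=0$ almost surely. By Cor. 1, it suffices to show that $f_S$ and $\bar f$ give the same four means in DE, IE, and SE. Two of these are observed means, by consistency. For the other two, define

$$
h(z)=\mathbb E\big[g\big(x_1,z,f_W(x_1,z,U_W)\big)\big].
$$

Since $W_{x_0}=W$ when $X=x_0$, and since $U_W$ is independent of $(X,Z)$, we have

$$
\mathbb E[g(V_{x_1,W_{x_0}})\mid x_0]=\mathbb E[g(x_1,Z,W)\mid x_0],\qquad
\mathbb E[g(V_{x_1})\mid x]=\mathbb E[h(Z)\mid x]\quad(x=x_0,x_1).
$$

Given $x_1$, the nonnegative variables $g(x_1,Z,W)$ and $h(Z)$ both have mean $\mathbb E[g(V)\mid x_1]=0$, so they vanish almost surely. They are functions of $(Z,W)$, so by Eq. 6 they also vanish almost surely given $x_0$. The two remaining means therefore agree.

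Conversely, suppose that a set $B$ violates Eq. 6. Redefine $\bar f$ on $\{x_1\}\times B$, once as $0$ and once as $1$. This set is null for $V$, so both resulting scores are optimal. Their direct effects differ by $P((Z,W)\in B\mid x_0)>0$, so they cannot both equal $\mathrm{DE}(Y)$. ∎
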